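# MINIMAL RANDOM VECTORS ALONG A SPACE-FILLING CURVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In markets with transaction costs, portfolios are compared by means of random preorders. We give a short, self-contained proof of Lépinette's theorem on the existence of the essential minimum of a non-empty, closed and decomposable family of random vectors. The proof requires only that the preorder has closed lower sets and that decreasing sequences of the family satisfy $\liminf_n|\gamma_n|<\infty$ a.s. It treats both types of preorders of the original theorem at once, by reducing the problem to monotone sequences of real random variables.

*Mathematics Subject Classification.* 60D05, 06A06, 91G20.

*Key words and phrases.* Essential minimum, random preorders, decomposable families, space-filling curves.

## 1. INTRODUCTION

When trading is costly, a financial position is a vector, and one position is better than another if their difference is solvent. This comparison is partial, and it is random since it depends on prices. A family of admissible positions therefore need not have a least element, and one looks for minimal elements instead. This point of view was developed by Kabanov and Lépinette [4, 5]. To handle non-convex models, Lépinette [7] introduced the essential minimum of a family of random vectors. His main result, [7, Theorem 4.1], states that it exists for a non-empty closed decomposable family satisfying a boundedness condition, when the preorder is of one of two types recalled in Section 3.

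The deterministic counterpart is classical: a compact ordered space with closed lower sets has minimal elements, see [11]. In the random setting, compactness is usually replaced by the extraction of random subsequences, see [6] and [2, Theorem 3.8], or by the related notion of stable compactness [3]. The proof in [7], which is the only earlier proof known to us, follows the first route and treats the two types separately. It solves two successive optimisation problems for type I and another one for type II. Each time, an optimising sequence is improved by means of conditional expectations, a random subsequence is extracted, and a semicontinuity argument shows that the limit is optimal.

Here we use none of these tools. We fix a curve filling $\mathbb R^d$ and attach to each $\gamma$ the least random time $\tau(\gamma)$ at which the curve gives an element of the family below $\gamma$. Lowering $\gamma$ delays this time. When it cannot be delayed any further, the point reached by the curve is minimal. The functions representing the preorder do not enter this argument, so the distinction between the two types disappears. Neither Zorn's lemma nor a measurable selection theorem is needed.

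The ingredients are old. Taking the least preimage under a map defined on the half-line is a device used by McShane and Warfield [8] for measurable selections. The nearly optimal descent in Step 2 below is that of the Brezis–Browder ordering principle [1]. Our contribution is the observation that the single variable $\tau(\gamma)$ both provides lower bounds for decreasing sequences and detects minimality.

Section 2 contains two elementary lemmas and Section 3 the definitions. The theorem is proved in Section 4 and applied to selections of a random set in Section 5.

## 2. MEASURABLE PARAMETRISATION OF RANDOM VECTORS

Let $(\Omega,\mathcal F,\mathbb P)$ be a complete probability space and let $\mathcal H$ be a sub-$\sigma$-algebra of $\mathcal F$. We denote by $L^0(E,\mathcal H)$ the set of $\mathcal H$-measurable random variables with values in $E$, identified when a.s. equal, with the topology of convergence in probability. The Euclidean norm is $|\cdot|$ and $\mathbb R_+=[0,\infty)$.

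**Definition 2.1.** A family $X\subset L^0(\mathbb R^d,\mathcal H)$ is *$\mathcal H$-decomposable* if $\gamma\mathbf 1_A+\eta\mathbf 1_{\Omega\setminus A}\in X$ whenever $\gamma,\eta\in X$ and $A\in\mathcal H$.

The first lemma is Lebesgue's construction of a space-filling curve, see [10], repeated on larger and larger cubes.

**Lemma 2.2.** *There are a continuous map $p:\mathbb R_+\to\mathbb R^d$ and a Borel map $s:\mathbb R^d\to\mathbb R_+$ such that $p(s(x))=x$ and $s(x)\le|x|+1$ for all $x\in\mathbb R^d$.*

*Proof.* The Cantor set $K$ is mapped continuously onto $[0,1]^d$ by
$$\sum_{j\ge1}2a_j3^{-j}\longmapsto\Big(\sum_{k\ge0}a_{kd+i}\,2^{-k-1}\Big)_{i=1,\dots,d},\qquad a_j\in\{0,1\}.$$
By rescaling, let $p$ map the copy $n-K/2\subset[n-1/2,n]$ of $K$ continuously onto $[-n,n]^d$, for each integer $n\ge1$. Set $p(0)=0$ and interpolate affinely on the remaining intervals. Then $p$ is continuous, and $s(x):=\min\{t:p(t)=x\}$ is at most $|x|+1$. The map $s$ is Borel because $\{s\le t\}=p([0,t])$ is compact. $\square$

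For $\theta\in L^0(\mathbb R_+,\mathcal H)$, put $J(\theta):=\mathbf E\arctan\theta$. This functional is bounded and strictly increasing: $\theta\le\theta'$ a.s. implies $J(\theta)\le J(\theta')$, with equality only if $\theta=\theta'$ a.s. The second lemma is the usual construction of the real essential infimum, see [9].

**Lemma 2.3.** *If a non-empty set $T\subset L^0(\mathbb R_+,\mathcal H)$ is stable under pairwise minima and under finite a.s. limits, then it has a least element.*

*Proof.* Take $\theta_n\in T$ with $J(\theta_n)\to\inf_TJ$. Then $\tau:=\lim_n\theta_1\wedge\dots\wedge\theta_n$ belongs to $T$ and minimises $J$ on $T$. For any $\theta\in T$, we have $\tau\wedge\theta\in T$. Hence $J(\tau\wedge\theta)=J(\tau)$, and so $\tau\le\theta$. $\square$

## 3. RANDOM PREORDERS

A *random preorder* is a family $(\gg_\omega)_{\omega\in\Omega}$ of reflexive and transitive relations on $\mathbb R^d$. For random vectors, $\gamma\gg\eta$, or $\eta\ll\gamma$, means that $\gamma(\omega)\gg_\omega\eta(\omega)$ a.s. We write $\gamma\sim\eta$ if both $\gamma\gg\eta$ and $\eta\gg\gamma$. The preorder has *closed lower sets* if, for almost every $\omega$, the set $\{y:x\gg_\omega y\}$ is closed for all $x\in\mathbb R^d$.

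We recall the two classes considered in [7]. A *normal integrand* is an $\mathcal F\otimes\mathcal B(\mathbb R^d)$-measurable real function which is lower semicontinuous in its second variable. The properties below hold for $\omega$ outside a null set, and $\omega$ is omitted from the notation.

**Definition 3.1.** A random preorder is of *type I* if $x\gg y\Leftrightarrow L(x-y)\ge0$, where:

- $-L$ is a normal integrand, $L(0)=0$ and $L(x+y)\ge L(x)+L(y)$;
- some bounded normal integrand $u$ satisfies $u(x)>u(y)$ whenever $L(x-y)=0$ and $x\ne y$.

It is of *type II* if there are normal integrands $(u_i)_{i\in\mathbb N}$ such that $x\gg y$ if and only if $u_i(x)\ge u_i(y)$ for all $i$.

**Lemma 3.2.** *Preorders of either type have closed lower sets. Those of type I are antisymmetric.*

*Proof.* The sets $\{y:L(x-y)\ge0\}$ and $\bigcap_i\{y:u_i(y)\le u_i(x)\}$ are closed by semicontinuity. For type I, suppose that $x\gg y\gg x$. The non-negative numbers $L(x-y)$ and $L(y-x)$ have sum at most $L(0)=0$, so both vanish. If $x\ne y$, this gives $u(x)>u(y)>u(x)$, which is impossible. $\square$

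**Definition 3.3.** Let $X\subset L^0(\mathbb R^d,\mathcal H)$. A *weak essential minimum* $\operatorname{Essmin}^w_{\mathcal H}(X)$ is a set $\hat X\subset X$ with the following properties:

(i) each $\gamma\in X$ satisfies $\gamma\gg\hat\gamma$ for some $\hat\gamma\in\hat X$;

(ii) any two comparable elements of $\hat X$ are equivalent for $\sim$;

(iii) any element of $X$ equivalent to an element of $\hat X$ lies in $\hat X$.

If the preorder is antisymmetric, then $\sim$ is equality and (iii) is automatic. In that case, $\hat X$ is called the *essential minimum* $\operatorname{Essmin}_{\mathcal H}(X)$.

For a family $X\subset L^0(\mathbb R^d,\mathcal F)$, these notions refer in [7] to $X_{\mathcal H}=X\cap L^0(\mathbb R^d,\mathcal H)$. Nothing is lost by taking $X=X_{\mathcal H}$, as we do.

An element $\hat\gamma\in X$ is *minimal* if $\eta\in X$ and $\eta\ll\hat\gamma$ imply $\hat\gamma\ll\eta$.

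**Lemma 3.4.** *If the set $M$ of minimal elements of $X$ satisfies (i), then it is the unique subset of $X$ satisfying (i)–(iii).*

*Proof.* The set $M$ satisfies (ii) by definition and (iii) by transitivity. Suppose that $\hat X_1$ and $\hat X_2$ both satisfy (i)–(iii), and let $\gamma\in\hat X_1$. By (i), $\gamma\gg\gamma'\gg\gamma''$ for some $\gamma'\in\hat X_2$ and $\gamma''\in\hat X_1$. By (ii), $\gamma\sim\gamma''$. Hence $\gamma\sim\gamma'$, and $\gamma\in\hat X_2$ by (iii). We conclude by symmetry, as in [7, Lemmas 3.6 and 3.7]. $\square$

## 4. MAIN RESULTS

**Theorem 4.1.** *Let $\gg$ be a random preorder with closed lower sets, and let $X\subset L^0(\mathbb R^d,\mathcal H)$ be non-empty, closed and $\mathcal H$-decomposable. Suppose that $\liminf_n|\gamma_n|<\infty$ a.s. for every sequence $\gamma_0\gg\gamma_1\gg\cdots$ in $X$. Then every element of $X$ lies above a minimal element of $X$. Consequently, $\operatorname{Essmin}^w_{\mathcal H}(X)$ exists, is unique and non-empty, and consists of the minimal elements of $X$.*

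*Proof.* Let $p$ and $s$ be given by Lemma 2.2.

*Step 1: the first time below $\gamma$.* For $\gamma\in X$, set
$$T(\gamma):=\{\theta\in L^0(\mathbb R_+,\mathcal H):\ p(\theta)\in X,\ p(\theta)\ll\gamma\}.$$
This set contains $s(\gamma)$. It is stable under pairwise minima, since $X$ is decomposable and
$$p(\theta\wedge\theta')=p(\theta)\mathbf 1_{\{\theta\le\theta'\}}+p(\theta')\mathbf 1_{\{\theta>\theta'\}}.$$
It is stable under finite a.s. limits, since $p$ is continuous and both $X$ and the lower sets are closed. By Lemma 2.3, it has a least element $\tau(\gamma)$, and $\tau(\gamma)\le s(\gamma)\le|\gamma|+1$. By transitivity, for $\eta,\gamma\in X$,
$$\eta\ll\gamma\ \Longrightarrow\ T(\eta)\subset T(\gamma)\ \Longrightarrow\ \tau(\eta)\ge\tau(\gamma).\tag{4.1}$$

*Step 2: delaying this time.* Fix $\gamma_0\in X$. As $J$ is bounded, we may choose successively $\gamma_n\in X$, $n\ge1$, such that $\gamma_n\ll\gamma_{n-1}$ and
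$$J(\tau(\eta))\le J(\tau(\gamma_n))+\frac1n\quad\text{for all }\eta\in X\text{ with }\eta\ll\gamma_{n-1}.\tag{4.2}$$
By (4.1), the sequence $\tau(\gamma_n)$ is non-decreasing. Its limit $\tau_\infty$ satisfies
$$\tau_\infty\le1+\liminf_n|\gamma_n|<\infty\quad\text{a.s.}$$
For $k\ge n$, we have $\tau(\gamma_k)\in T(\gamma_k)\subset T(\gamma_n)$. Letting $k\to\infty$ gives $\tau_\infty\in T(\gamma_n)$. Thus $\hat\gamma:=p(\tau_\infty)$ belongs to $X$, and $\hat\gamma\ll\gamma_n$ for all $n\ge0$.

*Step 3: $\hat\gamma$ is minimal.* Let $\eta\in X$ satisfy $\eta\ll\hat\gamma$. Then $\eta\ll\gamma_n$ for all $n$. Therefore $\tau(\eta)\ge\tau_\infty$ by (4.1), while $J(\tau(\eta))\le J(\tau_\infty)$ by (4.2). As $J$ is strictly increasing, $\tau(\eta)=\tau_\infty$. Since $\tau(\eta)\in T(\eta)$, we obtain
$$\hat\gamma=p(\tau(\eta))\ll\eta.$$
So $\hat\gamma$ is a minimal element below $\gamma_0$. The last assertion follows from Lemma 3.4. $\square$

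**Corollary 4.2** (Lépinette [7, Theorem 4.1]). *Let $X\subset L^0(\mathbb R^d,\mathcal H)$ be non-empty, closed and $\mathcal H$-decomposable. Suppose that $\liminf_n|\gamma_n|<\infty$ a.s. whenever $\gamma,\gamma_n\in X$ and $\gamma_n\ll\gamma$ for all $n$. If the preorder is of type I, then $\operatorname{Essmin}_{\mathcal H}(X)$ exists and is non-empty. If it is of type II, the same holds for $\operatorname{Essmin}^w_{\mathcal H}(X)$.*

*Proof.* A decreasing sequence lies below its first term, and the lower sets are closed by Lemma 3.2. Hence Theorem 4.1 applies. A preorder of type I is antisymmetric by Lemma 3.2, so its weak essential minimum is the essential minimum. $\square$

**Remark 4.3.** The boundedness assumption of Theorem 4.1 is strictly weaker than that of Corollary 4.2. Take $\Omega$ reduced to a point and $X=\mathbb R$, and let $x\gg y$ mean that $x=y$ or $x=0$. The lower sets are closed and a decreasing sequence takes at most two values, but the lower set of $0$ is the whole line.

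## 5. APPLICATION TO MINIMISATION ON A RANDOM SET

Think of $D(\omega)\subset\mathbb R^d$ as a set of admissible positions and of $G(\omega)\subset\mathbb R^d$ as a solvency set. Let $L^0(D,\mathcal H)$ be the family of $\mathcal H$-measurable random vectors which belong to $D$ a.s. Since Theorem 4.1 involves no representation of the preorder, it applies without convexity of $G$ and without the separating function $u$ assumed in [7, Example 3.4].

**Corollary 5.1.** *Suppose that, almost surely, $D$ and $G$ are closed, $0\in G$, $G+G\subset G$, and $D\cap(x-G)$ is bounded for all $x\in D$. Define $x\gg y$ by $x-y\in G$. Then every $\gamma\in L^0(D,\mathcal H)$ lies above a minimal element of $L^0(D,\mathcal H)$.*

*Proof.* The relation is a random preorder whose lower sets $x-G$ are closed. The family $L^0(D,\mathcal H)$ is decomposable. It is closed because convergence in probability implies a.s. convergence along a subsequence. A decreasing sequence $(\gamma_n)$ in this family stays a.s. in the bounded set $D\cap(\gamma_0-G)$. Theorem 4.1 gives the conclusion. $\square$

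## REFERENCES

[1] Brezis H. and Browder F. E. A general principle on ordered sets in nonlinear functional analysis. *Advances in Mathematics*, 21 (1976), 355–364.

[2] Cheridito P., Kupper M. and Vogelpoth N. Conditional analysis on $\mathbb R^d$. arXiv:1211.0747.

[3] Jamneshan A. and Zapata J. M. On compactness in $L^0$-modules. arXiv:1711.09785.

[4] Kabanov Y. and Lépinette E. Essential supremum with respect to a random partial order. *Journal of Mathematical Economics*, 49 (2013), 478–487.

[5] Kabanov Y. and Lépinette E. Essential supremum and essential maximum with respect to random preference relations. *Journal of Mathematical Economics*, 49 (2013), 488–495.

[6] Kabanov Y. and Stricker C. A teachers' note on no-arbitrage criteria. *Séminaire de Probabilités XXXV*, Lecture Notes in Mathematics 1755, Springer, 2001, 149–152.

[7] Lépinette E. Random optimization on random sets. *Mathematical Methods of Operations Research*, 91 (2020). Statements and proofs are cited from the version hal-01779181v2.

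[8] McShane E. J. and Warfield R. B. On Filippov's implicit functions lemma. *Proceedings of the American Mathematical Society*, 18 (1967), 41–47. Corrigendum, 21 (1969), 496–498.

[9] Neveu J. *Discrete-Parameter Martingales*. North-Holland, 1975.

[10] Sagan H. *Space-Filling Curves*. Springer, 1994.

[11] Ward L. E. Partially ordered topological spaces. *Proceedings of the American Mathematical Society*, 5 (1954), 144–161.
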